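# Factorial Order of Contact in Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inverse singular value problem asks for a point at which an $n$-parameter affine subspace meets the manifold of $m\times n$ matrices with prescribed singular values. We ask how closely the two sets can touch at an isolated solution. For every list of $n\ge 9$ distinct positive singular values, the highest order of contact over real data is shown to lie between $(\lfloor n/3\rfloor-1)!$ and $(4n)^n$. If the list consists of $r\ge2$ distinct positive values of equal multiplicity, it is $r^{\Theta(n)}$. For complex matrices with real parameters, $m=n(n+1)$ and a suitable list, the order $2^{n-1}n!$ is attained. This is optimal within a factor of two among problems with distinct positive singular values and a Jacobian of rank $n-1$. At a real contact of that type and of order $\mu$, the error of Chu's gradient flow decays like $t^{-1/(2\mu-2)}$ from almost every nearby starting point.

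## 1. Introduction.

Numerical methods for inverse spectral problems are usually analyzed at a nondegenerate solution. Friedland, Nocedal and Overton [9] carried out such an analysis for the inverse eigenvalue problem:

> **(IEP)** For real symmetric $n\times n$ matrices $A_0,\dots,A_n$, choose $c\in R^n$ so that $A_0+c_1A_1+\dots+c_nA_n$ has a prescribed spectrum.

Chu [6] introduced its counterpart for singular values:

> **(ISVP)** For $B_0,\dots,B_n\in R^{m\times n}$, $m\ge n$, choose $c\in R^n$ so that
> $$B(c):=B_0+c_1B_1+\dots+c_nB_n \tag{1}$$
> has prescribed singular values $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$.

He viewed a solution as a common point of the affine subspace $\mathcal B:=\{B(c)\}$ and the manifold $\mathcal M_s(\Sigma)$ of all matrices with the prescribed singular values. From this picture he derived a gradient flow and a Newton method. The quadratic convergence of the latter rests on a nonsingular Jacobian, which means that the two sets cross transversally. Later convergence results, for example [1, 7, 15], use assumptions of the same kind. Chu also reported an experiment in which his flow was very slow, and suspected that clustered singular values were responsible.

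The picture suggests a question that we have not seen asked. *How closely can $\mathcal B$ touch $\mathcal M_s(\Sigma)$, and how does the answer depend on the singular values?*

We fix some notation. Norms are Euclidean or Frobenius norms, $\kappa$ denotes positive constants, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Let $\sigma(c)$ be the vector of ordered singular values of $B(c)$. By Mirsky's inequality [12, Chapter 7],
$$\rho(c):=\|\sigma(c)-\sigma^*\|=\operatorname{dist}(B(c),\mathcal M_s(\Sigma)). \tag{2}$$
The *order of contact* at an isolated solution $c^*$ is the infimum $\mu$ of the exponents $\alpha$ for which
$$\rho(c)\ge\kappa\|c-c^*\|^\alpha\quad\text{for all } c \text{ near } c^*. \tag{3}$$
Thus a residual $\epsilon$ guarantees an accuracy of only about $\epsilon^{1/\mu}$. We write $\mu^*(\Sigma)$ for the supremum of $\mu$ over all real $B_0,\dots,B_n$ and all isolated solutions. When the $\sigma_j^*$ are positive and distinct, $\sigma(c)$ is analytic near $c^*$, and $J$ denotes its Jacobian at $c^*$. If $J$ is nonsingular, then $\mu=1$.

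The order of contact is a Łojasiewicz exponent. For general polynomial systems such exponents were bounded by Gwoździewicz [11] and Kollár [13], and high orders come from chains of equations $x_{j-1}=x_j^d$. The closest result for matrices that we know is due to Sturm [14]. For linear matrix inequalities of order $n$, the worst exponent is exponential in $n$, and it arises from a chain of squares. Such a chain is easily put into the (ISVP) with $2\times2$ blocks. The general bounds, applied in Section 2, leave room for growth like $n^n$.

We show that the growth is in fact of factorial type. Sections 3 and 4 contain the construction, and Section 5 gives the result: for every list of $n\ge9$ distinct positive singular values,
$$(\lfloor n/3\rfloor-1)!\ \le\ \mu^*(\Sigma)\ \le\ (4n)^n. \tag{4}$$
The matrices are symmetric, so the lower bound also holds for the (IEP). No cluster is needed. Indeed, exact multiplicities can make the worst case milder, since $\mu^*(\Sigma)=r^{\Theta(n)}$ for $r\ge2$ distinct positive values of equal multiplicity. In Section 6 we allow complex matrices and reach half of the Bézout number $2^nn!$. Section 7 translates the order of contact into the rate of Chu's flow, and Section 8 works out an example.

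The difficulty is that the obvious way to form one power $x_j^d$ uses about $d$ rows and columns, while we need on the order of $n$ powers with $d$ comparable to $n$. We obtain them all from a single characteristic polynomial, as the coefficients of $\lambda^d$ in a Newton basis whose nodes are parameters. Three known devices are used to realize this with Hermitian matrices: the tridiagonal pencils of rational Krylov theory [8], the change of sign used for periodic Jacobi matrices [3], and Livšic's triangular model [4].

Our results concern worst-case exponents, and they say nothing about random data such as Chu's. For real data they determine $\log\mu^*(\Sigma)$ only up to a constant factor.

## 2. Upper Bounds for ISVP.

In this section the matrices $B_k$ may be real or complex. The parameters are always real. We use the following theorem of Gwoździewicz [11]: if a real polynomial $f$ of degree at most $d$ in $n$ variables vanishes at $0$ and is positive on a punctured neighborhood of $0$, then $f(x)\ge\kappa\|x\|^{(d-1)^n+1}$ near $0$.

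THEOREM 2.1. *Suppose the list $\sigma^*$ contains exactly $r$ distinct values. Then (3) holds at every isolated solution with $\alpha=\frac12((4r-1)^n+1)$.*

*Proof.* Let $\pi$ be the monic polynomial of degree $r$ whose roots are the distinct numbers $(\sigma_j^*)^2$. The polynomial
$$f(c):=\|\pi(B(c)^*B(c))\|^2=\sum_j\pi(\sigma_j(c)^2)^2$$
has degree at most $4r$. By continuity of the singular values, its zeros near $c^*$ are solutions, so $c^*$ is an isolated zero. Since $f=O(\rho^2)$, the assertion follows. □

A better bound holds for the simplest kind of tangency.

THEOREM 2.2. *Suppose the $\sigma_j^*$ are positive and distinct, and $J$ has rank $n-1$ at an isolated solution. Then $\mu$ is an integer and $2\le\mu\le2^nn!$.*

*Proof.* Put $f_k(c):=\operatorname{trace}\big((B(c)^*B(c))^k\big)-\sum_j(\sigma_j^*)^{2k}$ for $k=1,\dots,n$. The map $f=(f_k)$ is $\sigma$ followed by a local analytic diffeomorphism. Hence $\|f\|\asymp\rho$, and $f'(c^*)$ has rank $n-1$.

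Take $n-1$ components of $f$ with independent differentials as local coordinates $y$, and complete them by one coordinate $x$. Because the solution is isolated, the remaining component vanishes to some finite order $\nu\ge2$ on the curve $y=0$. Then $\|f\|\asymp\|y\|+|x|^\nu$, so $\mu=\nu$. The $f_k$ generate the local ideal $(y,x^\nu)$, so $c^*$ is an isolated complex zero of multiplicity $\nu$. Since $\deg f_k\le2k$, Bézout's inequality [10, §12.3] gives $\nu\le2^nn!$. □

## 3. Contact along a Curve.

Our examples begin with one parameter too many, so that the solutions form a curve. We then cut the curve by a hyperplane.

LEMMA 3.1. *Let $\Phi$ be an analytic map from a neighborhood of $0\in R^{n+1}$ to $R^n$, with $\Phi(0)=0$ and $\Phi'(0)$ of rank $n$. Let $\gamma(s)$ parametrize its zero set, with $\gamma(0)=0$ and $\gamma'(0)\ne0$. Suppose a linear form $\ell$ satisfies $\ell(\gamma(s))\asymp s^\mu$, where $\mu\ge2$. Then $\|\Phi(c)\|\ge\kappa\|c\|^\mu$ for small $c\in\ker\ell$, and no smaller exponent is valid. The restriction of $\Phi'(0)$ to $\ker\ell$ has rank $n-1$.*

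*Proof.* As $\Phi$ is a submersion, $\|\Phi(c)\|$ is comparable to the distance $d(c)$ from $c$ to the curve. Let $c\in\ker\ell$, and let $\gamma(s)$ be a nearest point. Then $s^\mu=O(\ell(\gamma(s)-c))=O(d(c))$, and so
$$\|c\|\le d(c)+\|\gamma(s)\|=O(d(c)^{1/\mu}).$$
Conversely, the orthogonal projection $c$ of $\gamma(s)$ onto $\ker\ell$ satisfies $\|c\|\asymp s$ and $d(c)=O(s^\mu)$. Finally, the kernel of $\Phi'(0)$ is spanned by $\gamma'(0)$, which lies in $\ker\ell$. □

The next lemma is the source of the factorial. For nodes $z_1,z_2,\dots$ we write
$$\omega_0:=1,\qquad\omega_j(\lambda):=(\lambda-z_1)\cdots(\lambda-z_j).$$

LEMMA 3.2. *Let $d\ge2$. Let $z_j$ and $v_j$, $1\le j\le d-1$, be analytic functions of $s$ with $z_j(0)=0$. Let $D_j(\lambda)$ be polynomials whose coefficients are analytic in $s$, with $D_j(0)\ne0$ at $s=0$. Suppose that*
$$\lambda^d\equiv\sum_{j=1}^{d-1}v_j\,\omega_{j-1}(\lambda)D_j(\lambda)\pmod{\omega_{d-1}(\lambda)}, \tag{5}$$
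*and that $z_{j-1}=O(v_j)$ as $s\to0$ for $2\le j\le d-1$. Then*
$$v_j\asymp z_j^{\,d-j+1}\quad\text{for } 1\le j\le d-1. \tag{6}$$

*Proof.* Take the divided difference of (5) at the nodes $z_1,\dots,z_j$, which may coincide. It annihilates every multiple of $\omega_j$. For $k\le j$ it sends $\omega_{k-1}D_k$ to the divided difference $D_k[z_k,\dots,z_j]$. Therefore
$$h_{d-j+1}(z_1,\dots,z_j)=v_jD_j(z_j)+\sum_{k<j}v_kD_k[z_k,\dots,z_j], \tag{7}$$
where $h_q$ is the sum of all monomials of degree $q$. For small $s$, the divided differences are bounded and $D_j(z_j)$ is bounded away from zero.

Put $\zeta_j:=\max_{k\le j}|z_k|$. Induction on $j$ in (7) gives $v_j=O(\zeta_j^{d-j+1})$. In particular, the sum in (7) is $O(\zeta_j^{d-j+2})$. All the exponents $d-j+1$ are at least two, so for $k<j$,
$$z_k=O(v_{k+1})=O(\zeta_j^2).$$
Hence $\zeta_j=|z_j|$ for small $s$, and (7) becomes $v_jD_j(z_j)=z_j^{d-j+1}+O(z_j^{d-j+2})$. □

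## 4. A Construction for IEP.

Consider an affine family $A(c)$, $c\in R^{n+1}$, of real symmetric $n\times n$ matrices with a fixed block diagonal form. Assume that each block of $A(0)$ has simple eigenvalues. Let $\Phi(c)\in R^n$ collect, block by block, the differences between the eigenvalues at $c$ and those at $0$.

We call the family an *amplifier of gain $\mu$* for the spectrum of $A(0)$ if $\Phi'(0)$ has rank $n$ and some linear form $\ell$ vanishes to order exactly $\mu\ge1$ along the curve $\Phi=0$. In checking this, we may replace the eigenvalues of a block by the coefficients of its characteristic polynomial. We may also use any base point in place of $0$.

A single number $a$ has the amplifier $[a+c_1]$ of gain one, with $\ell=c_2$. Two distinct numbers have the amplifier
$$\begin{bmatrix}a_1+c_1&c_3\\c_3&a_2+c_2\end{bmatrix} \tag{8}$$
of gain two, with $\ell=c_1$. Amplifiers can be connected in series.

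LEMMA 4.1. *If two lists have amplifiers of gains $\mu_1$ and $\mu_2$, then their concatenation has an amplifier of gain $\mu_1\mu_2$.*

*Proof.* Distinguish the two amplifiers by subscripts, and call their parameters $c$ and $\tilde c$. Choose a linear form $\tau$ with $\tau(\gamma_2'(0))\ne0$, and use it as the parameter on $\gamma_2$. Restrict the direct sum of the two families to the hyperplane $\tau(\tilde c)=\ell_1(c)$. Since $(\Phi_2,\tau)$ is a local diffeomorphism, $(\Phi_1,\Phi_2)$ has full rank on this hyperplane. Its zero curve is $\big(\gamma_1(s),\gamma_2(\ell_1(\gamma_1(s)))\big)$, along which $\ell_2$ vanishes to order $\mu_1\mu_2$. □

We now describe the main amplifier. Let $N\ge3$ and $a_1>\dots>a_N>0$. Let $L$ be the $N\times N$ lower bidiagonal matrix with $1$ on the diagonal and $-\delta$ below it, where $\delta>0$ is a small constant. The $2N+1$ parameters are $x\in R^N$, $v\in R^N$ and $s\in R$. Set
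$$z_j:=v_{j+1}\ \ (1\le j\le N-3),\qquad z_{N-2}:=s,\qquad z_{N-1}:=z_N:=0, \tag{9}$$
and define
$$M_\pm:=\operatorname{diag}(z)+L^{-1}\big(\operatorname{diag}(x)\pm(e_1v^T+ve_1^T)\big)L^{-T}. \tag{10}$$
Both matrices are symmetric and linear in the parameters.

LEMMA 4.2. *For small $\delta>0$ there is a base point at which $M_+\oplus M_-$ is an amplifier of gain $(N-1)!$. At this point $M_+$ has the eigenvalues $a_j$, and $M_-$ has eigenvalues $\tilde a_j$ that tend to $a_j$ as $\delta\to0$.*

*Proof.* Let $P_\pm$ be the characteristic polynomials of $M_\pm$. We proceed in four steps.

(a) *The base point.* Take $s=0$ and $v=\delta e_N$, so that $z=0$. For $\delta=0$ both matrices equal $\operatorname{diag}(x)$. By the implicit function theorem, for small $\delta$ there is an $x^0$ near $a$ at which $M_+$ has the eigenvalues $a_j$ and $\partial P_+/\partial x$ is nonsingular. The eigenvalues of $M_-$ at this point tend to the $a_j$, and so are simple.

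(b) *The difference of the two polynomials.* Since $\det L=1$,
$$P_\pm=\det\big(T\mp(e_1v^T+ve_1^T)\big),\qquad T:=L\,(\lambda I-\operatorname{diag}(z))\,L^T-\operatorname{diag}(x).$$
The matrix $T$ is symmetric and tridiagonal, with $T_{j+1,j}=-\delta(\lambda-z_j)$. Let $D_j(\lambda)$ be its principal minor on the indices $j+1,\dots,N$, with $D_N=1$. The $(j,1)$ entry of $\operatorname{adj}T$ is then $\delta^{j-1}\omega_{j-1}D_j$.

The determinant of $T+\theta(e_1v^T+ve_1^T)$ has degree at most two in $\theta$, and its linear coefficient is $2v^T(\operatorname{adj}T)e_1$. Consequently,
$$\Delta:=\tfrac14(P_--P_+)=\sum_{j=1}^N\delta^{j-1}v_j\,\omega_{j-1}D_j. \tag{11}$$
At the base point, $\Delta=\delta^N\lambda^{N-1}$ and $D_j(0)=\prod_{k>j}(-x_k^0)\ne0$.

(c) *The rank.* At the base point $\partial\Delta/\partial x=0$, because only $v_N$ is nonzero and $D_N=1$. Furthermore,
$$\frac{\partial\Delta}{\partial v_j}=\delta^{j-1}\lambda^{j-1}D_j(\lambda)-\begin{cases}\delta^N\lambda^{N-2},&\text{if }2\le j\le N-2;\\0,&\text{otherwise,}\end{cases}$$
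where the second term comes from (9). This polynomial vanishes at $\lambda=0$ to order exactly $j-1$. These $N$ derivatives therefore form a basis of the polynomials of degree less than $N$. Together with (a), this shows that the Jacobian of $(P_+,\Delta)$ with respect to $(x,v)$ is nonsingular. The set on which both spectra keep their base values is thus an analytic curve parametrized by $s$.

(d) *The gain.* Along this curve $\Delta=\delta^N\lambda^{N-1}$. After division by $\delta^N$, equation (11) has the form (5) with $d=N-1$. The remaining hypothesis of Lemma 3.2 holds by (9). We obtain
$$v_{N-2}\asymp s^2,\qquad v_j\asymp v_{j+1}^{\,N-j}\quad(1\le j\le N-3).$$
Hence $v_1\asymp s^{(N-1)!}$, and we take $\ell=v_1$. □

The numbers $\tilde a_j$ cannot be prescribed freely. At the cost of $N$ more rows, we can hide them inside a block with a prescribed spectrum.

LEMMA 4.3. *Every list $\lambda_1>\dots>\lambda_{3N}>0$ with $N\ge3$ has an amplifier of gain $(N-1)!$.*

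*Proof.* Apply Lemma 4.2 with $a_j=\lambda_{3j-1}$ and with $\delta$ so small that $\lambda_{3j-2}>\tilde a_j>\lambda_{3j}$. Choose $g_j\in(\lambda_{3j+1},\lambda_{3j})$ for $j<N$. The $2N-1$ numbers $\tilde a_j,g_j$ strictly interlace the $2N$ numbers $\lambda_{3j-2},\lambda_{3j}$. By the converse of Cauchy's interlacing theorem [12, §4.3], there are real $w$, $u$ and $\eta$ such that
$$\hat M:=\begin{bmatrix}M_-&w&0\\w^T&\eta&u^T\\0&u&\operatorname{diag}(g)\end{bmatrix} \tag{12}$$
has the latter numbers as its eigenvalues at the base point. No $\tilde a_j$ or $g_j$ is among them. Hence $w$ is orthogonal to no eigenvector of $M_-$, and no entry of $u$ is zero. We keep $u,\eta,g$ fixed and regard $w$ as $N$ new parameters.

Let $\Gamma$ be the characteristic polynomial of the trailing $N\times N$ block of (12), and let $\Gamma_1:=\prod_j(\lambda-g_j)$. These polynomials are coprime, since $\Gamma(g_j)=-u_j^2\Gamma_1'(g_j)\ne0$. The characteristic polynomial of $\hat M$ is
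$$\hat P=P_-\Gamma-Q\Gamma_1,\qquad Q:=w^T\operatorname{adj}(\lambda I-M_-)\,w.$$
As $\deg Q<N=\deg\Gamma$, coprimality shows that $(P_-,Q)\mapsto\hat P$ is injective. It is therefore a bijection between affine spaces of dimension $2N$.

Let $q_j$ be the unit eigenvectors of $M_-$ at the base point. There $Q(\tilde a_j)=(q_j^Tw)^2P_-'(\tilde a_j)$, so $\partial Q/\partial w$ is nonsingular. It follows that the Jacobian of $(P_+,\hat P)$ with respect to $(x,v,w)$ is nonsingular. Along the zero curve of $M_+\oplus\hat M$, both $P_+$ and $P_-$ are constant. Thus $v_1$ is the same function of $s$ as in Lemma 4.2. □

## 5. Distinct and Multiple Singular Values.

Suppose a list of $n$ positive numbers has an amplifier of gain $\mu\ge2$. Restricting it to $\ker\ell$ gives a family $B(c)$ with exactly $n$ parameters. Near the base point these matrices are positive definite, so $\rho(c)=\|\Phi(c)\|$. By Lemma 3.1, the base point is an isolated solution with order of contact $\mu$. Appending zero rows gives the same order for every $m>n$.

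THEOREM 5.1. *Let $n\ge9$, and let $\sigma_1^*>\dots>\sigma_n^*>0$ be arbitrary. There are real symmetric $n\times n$ matrices $B_0,\dots,B_n$ for which the (ISVP) has an isolated solution with $\operatorname{rank}J=n-1$ and*
$$\mu=(\lfloor n/3\rfloor-1)!.$$
*In particular, (4) holds for every $m\ge n$. For some lists arbitrarily close to $(n,n-1,\dots,1)$, the order $(\lfloor n/2\rfloor-1)!$ is attained in the same way.*

*Proof.* Use Lemma 4.3 with $N=\lfloor n/3\rfloor$, and attach the remaining values with gain one by Lemma 4.1. The rank of $J$ is given by Lemma 3.1, and the upper bound in (4) by Theorem 2.1.

For the last assertion, use Lemma 4.2 with $N=\lfloor n/2\rfloor$ and $a=(N,\dots,1)$. Add $NI$ to $M_-$, and attach the value $n$ if $n$ is odd. □

After a shift, the first assertion applies to the (IEP) with any $n\ge 9$ distinct real eigenvalues. We turn next to repeated values.

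THEOREM 5.2. *There is an absolute constant $\kappa>0$ with the following property. If $\sigma^*$ consists of $r\ge2$ distinct positive values, each of multiplicity $n/r$, then*
$$r^{\kappa n}\le\mu^*(\Sigma)\le r^{3n}.$$

*Proof.* The upper bound follows from Theorem 2.1, since $4r\le r^3$. The list of distinct values has an amplifier of gain $2$ when $r\le8$, by (8) and Lemma 4.1. It has one of gain $(\lfloor r/3\rfloor-1)!$ when $r\ge9$. By Stirling's formula, these gains are at least $r^{\kappa r}$ for an absolute $\kappa>0$. Now connect $n/r$ copies by Lemma 4.1. □

## 6. Complex Matrices.

In Section 4 many of the parameters serve only to hold eigenvalues in place. Complex entries allow us to avoid this loss.

Let $\beta\in R^n$, and let $K$ be real and skew-symmetric. A principal minor of $\beta\beta^T+K$ on an index set $I$ of size $k$ equals
$$\det K_I+\beta_I^T(\operatorname{adj}K_I)\beta_I.$$
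The first term vanishes for odd $k$. The second vanishes for even $k$, when $\operatorname{adj}K_I$ is skew-symmetric. Writing $E_k$ for the sum of the principal minors of order $k$, we conclude that
$$E_k(\beta\beta^T+iK)=(-1)^{\lfloor k/2\rfloor}E_k(\beta\beta^T+K). \tag{13}$$
Prescribing the spectrum of the Hermitian matrix on the left is therefore the same as prescribing that of the real matrix on the right. The real matrix can be similar to a single Jordan block while the Hermitian one has simple eigenvalues.

THEOREM 6.1. *For every $n\ge2$ there are complex $n(n+1)\times n$ matrices $B_0,\dots,B_n$ and a list of distinct positive singular values for which the (ISVP), with $c\in R^n$, has an isolated solution with $\operatorname{rank}J=n-1$ and*
$$\mu=2^{n-1}n!.$$

*Proof.* We start with real parameters $x_0,\dots,x_n$ near zero. Put
$$b_j:=1+ix_j\ \ (1\le j<n),\qquad b_n:=1+x_n,\qquad y:=b_n^{-1}(x_0,\dots,x_{n-2},0)^T.$$
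Define a real skew-symmetric matrix $S$ and a Hermitian matrix $G$ by
$$S:=[\operatorname{sgn}(j-k)]_{j,k=1}^n+ye_n^T-e_ny^T,\qquad G_{jk}:=b_j\bar b_k(1+iS_{jk}). \tag{14}$$
The factor $b_n^{-1}$ cancels, so the entries of $G$ are polynomials of degree at most two in $x$.

Let $\beta_j:=|b_j|$ and $K_{jk}:=\beta_j\beta_kS_{jk}$. A diagonal unitary similarity takes $G$ to $\beta\beta^T+iK$. Hence (13) relates $G$ to the real matrix $Y:=\beta\beta^T+K$.

(a) *The base point.* At $x=0$ the matrix $Y$ is lower triangular, with $1$ on the diagonal and $2$ below it. By (13), for real $\lambda$,
$$\det(\lambda I-G(0))=\operatorname{Re}\big[(1+i)(\lambda+i)^n\big].$$
Its roots are the $n$ distinct numbers $\cot\frac{(4j-3)\pi}{4n}$, $j=1,\dots,n$.

(b) *The curve.* In general $Y$ is lower triangular apart from the entries $Y_{jn}=\beta_jx_{j-1}$, $j<n$. Its diagonal entries are $1+z_j$, where $z_j=x_j^2$ for $j<n$ and $z_n=2x_n+x_n^2$. Expanding along the last column gives
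$$P(\lambda):=\det((\lambda+1)I-Y)=\omega_n-\sum_{j=1}^{n-1}\beta_jx_{j-1}\,\omega_{j-1}D_j. \tag{15}$$
Here $(-1)^{n-j}D_j$ is the minor of $(\lambda+1)I-Y$ on rows $j+1,\dots,n$ and columns $j,\dots,n-1$. At $x=0$ we have $D_j(0)=2^{n-j}$ and
$$\frac{\partial P}{\partial x_{j-1}}=-\lambda^{j-1}D_j\quad(1\le j<n),\qquad\frac{\partial P}{\partial x_n}=-2\lambda^{n-1}.$$
These $n$ polynomials are linearly independent. The equation $P=\lambda^n$ therefore defines an analytic curve parametrized by $s=x_{n-1}$.

Along this curve Lemma 3.2 applies with $d=n$ and $v_j=-\beta_jx_{j-1}$, because $z_{j-1}=x_{j-1}^2=O(v_j)$. Thus $x_{j-1}\asymp x_j^{2(n-j+1)}$ for $1\le j<n$, and
$$x_0\asymp s^{2^{n-1}n!}.$$
Now set $x_0=0$ and $c:=(x_1,\dots,x_n)$. By Lemma 3.1, (13) and (a), the deviation of the eigenvalues of $G(c)$ from those of $G(0)$ is at least $\kappa\|c\|^{2^{n-1}n!}$. The exponent is best possible, and the Jacobian of the eigenvalues has rank $n-1$.

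(c) *Passage to singular values.* Let
$$p(c):=(\sqrt{n-1},\,x_1,\dots,x_{n-1},\,1+x_n)^T,$$
so that $\|p\|^2=\operatorname{trace}G$. Every polynomial of degree at most two in $c$ is a quadratic form in $p$. Hence $G=(p\otimes I_n)^TW(p\otimes I_n)$ for a constant Hermitian matrix $W$ of order $n(n+1)$.

Choose $\tau>0$ so that $W+\tau I$ is positive definite, and define the affine family
$$B(c):=(W+\tau I)^{1/2}(p(c)\otimes I_n).$$
Then $B^*B=G+\tau(\operatorname{trace}G)I$ is positive definite. Its ordered eigenvalues are obtained from those of $G$ by an invertible linear map that preserves their differences. With $\sigma^*:=\sigma(0)$, the theorem follows from (b). □

By Theorem 2.2, this order cannot be more than doubled as long as the singular values are positive and distinct and $J$ has rank $n-1$. By Theorem 2.1, no isolated solution of any kind exceeds it by more than a factor $e^{O(n)}$.

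## 7. Convergence of the Continuous Method.

We return to real data. For $X\in\mathcal M_s(\Sigma)$, let $R$ be $X$ minus its orthogonal projection onto $\mathcal B$, and put $F(X):=\frac12\|R\|^2$. The flow defined in [6, §2] moves $X$ according to
$$\frac{dX}{dt}=-\frac{RX^T-XR^T}{2}X-X\frac{X^TR-R^TX}{2}. \tag{16}$$

The set $\mathcal M_s(\Sigma)$ is an orbit of a compact group, hence an analytic manifold. The map $\mathcal L(H,K):=HX+XK$ sends pairs of skew-symmetric matrices onto its tangent space at $X$, and the right-hand side of (16) is $-\mathcal L\mathcal L^*R$. Thus (16) is the gradient flow of $F$ for the analytic metric given by $(\mathcal L\mathcal L^*)^{-1}$ on the tangent spaces.

THEOREM 7.1. *Let $c^*$ be an isolated solution and $X^*:=B(c^*)$.*

*(a) If (3) holds with $\alpha>1$, then every trajectory of (16) starting near $X^*$ satisfies $\|X(t)-X^*\|=O(t^{-1/(2\alpha-2)})$.*

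*(b) If the $\sigma_j^*$ are positive and distinct and $J$ has rank $n-1$, then for almost every starting point near $X^*$,*
$$\|X(t)-X^*\|\asymp t^{-1/(2\mu-2)}\quad\text{as } t\to\infty. \tag{17}$$

*Proof.* The matrices $B_1,\dots,B_n$ are independent, since $c^*$ is isolated. For $\alpha\ge1$, inequality (3) is equivalent to
$$F(X)\ge\kappa\|X-X^*\|^{2\alpha}\quad\text{on }\mathcal M_s(\Sigma)\text{ near }X^*. \tag{18}$$
Indeed, if $B(c)$ is the projection of $X$, then $\rho(c)\le\|R\|$ by (2). So (3) gives $\|X-X^*\|\le\|R\|+O(\|R\|^{1/\alpha})$. The converse follows by exchanging the two sets.

(a) Trajectories starting near the strict minimum $X^*$ remain near it. The inequality of Bochnak and Łojasiewicz [2] states that an analytic function with $f(0)=0$ satisfies $\|x\|\,\|\nabla f(x)\|\ge\kappa|f(x)|$ near $0$. Combined with (18), it gives $dF/dt\le-\kappa F^{2-1/\alpha}$. Hence $F=O(t^{-\alpha/(\alpha-1)})$, and (18) yields the assertion.

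(b) The kernel of the Hessian of $F$ at $X^*$ consists of the tangent vectors that lie in the span of $B_1,\dots,B_n$. It corresponds to $\ker J$ and so has dimension one. By the splitting lemma and the equivalence of (3) and (18), there are analytic coordinates $(x,y)$, with $x$ scalar, in which $F=x^{2\mu}+\|y\|^2$.

The linearization of (16) has a simple zero eigenvalue belonging to the $x$-axis, and its other eigenvalues are negative. There is therefore a center manifold $y=h(x)$ with $h(0)=0$ and $h'(0)=0$. Let $g$ be the matrix of the metric in these coordinates. On the center manifold, the first of the gradient equations reads
$$\big(g_{xx}+g_{xy}h'(x)\big)\frac{dx}{dt}=-2\mu x^{2\mu-1}.$$
The coefficient on the left tends to $g_{xx}(0)>0$. Every small nonzero solution thus satisfies $x\asymp t^{-1/(2\mu-2)}$.

Each trajectory starting near $X^*$ differs by an exponentially decaying term from one on the center manifold [5, Chapter 1]. So (17) holds unless the trajectory itself converges exponentially. In that case it lies on the stable manifold, which has codimension one. □

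By Theorem 2.1, the error near an isolated solution is always $O(t^{-1/(4n)^n})$. By Theorem 5.1, for every list of $n\ge9$ distinct positive singular values there are data for which (17) holds with $\mu=(\lfloor n/3\rfloor-1)!$.

## 8. An Example.

The case $n=3$ of Theorem 6.1 can be checked by hand. Set $x_0=0$ and
$$p_1=1+x_1^2,\qquad p_2=1+x_2^2,\qquad p_3=(1+x_3)^2,\qquad q=p_2(1+x_3-x_1)^2.$$
The coefficients of the characteristic polynomial of $Y$ are given by
$$E_1=p_1+p_2+p_3,\qquad E_2=p_1(p_2+p_3)+q,\qquad E_3=p_1q,$$
and their prescribed values are $3$, $3$ and $1$.

On the curve $E_1=E_2=3$ we have $q=3-3p_1+p_1^2$, and therefore
$$E_3-1=(p_1-1)^3=x_1^6.$$
Comparing the two expressions for $q$ gives $2p_2(1+x_3)x_1=-x_2^4+x_1^2-x_1^4$, so that $x_1=-\frac12x_2^4+\cdots$. Hence
$$E_3-1=\tfrac1{64}x_2^{24}+\cdots.$$
Three parameters and three distinct singular values already produce contact of order $24=2^2\cdot3!$.
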